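\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\def\P{{\mathrm P}}
\def\E{{\mathrm E}}
\def\d{{\mathrm d}}
\newcommand{\bR}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\soft}{\mathsf s}
\newcommand{\ind}{\mathbf 1}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\begin{document}

\title{Bootstrap failure and repair for double/debiased machine learning with refitted learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
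The bootstrap is consistent for double/debiased machine learning (DML) estimators when the fitted nuisance functions are held fixed. Bootstrapping an algorithm, however, ordinarily means running all of it again. This paper shows that the conditions for DML do not justify this refitted bootstrap, which fails for the most familiar DML estimator. In partially linear regression with cross-validated Lasso nuisances and $p\le n^{1-\epsilon}$ independent Gaussian covariates, Efron's bootstrap is consistent if and only if $p=o(\sqrt n)$, however sparse the model. For $p\gg\sqrt n$ its intervals have coverage tending to zero, while the Wald interval remains valid. We also find the exact threshold for the plug-in penalty, and show that neither preserving the folds nor freezing the tuning parameter is a cure. We then determine which ways of resampling the observations are valid for every DML estimator: without rescaling, half-sampling is asymptotically the only one. Finally, we prove that every exchangeably weighted bootstrap can refit penalized empirical risk minimizers, with no Donsker condition, if they are tuned for a suitably smaller sample.
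\end{abstract}

\section{Introduction}

Double/debiased machine learning (DML) \citep{ccddhnr} gives root-$n$ inference on a finite-dimensional parameter and asks little of the algorithms that estimate the nuisance functions: in essence, only that their errors be $o(n^{-1/4})$. \citet{linhan26} recently proved that the exchangeably weighted bootstrap needs nothing more, provided the fitted nuisances are held fixed across resamples. That procedure reweights the final estimating equation and cannot see the variability of the learners. The bootstrap of \citet{efron}, as usually understood and as applied to DML by \citet{xu}, reruns the whole algorithm on each resample. This paper asks whether that bootstrap is valid under the conditions for DML.

One might expect so. The well-known failures for matching estimators \citep{abadie} and for Chatterjee's rank correlation \citep{linhan24} concern statistics that are not asymptotically linear. A DML estimator is asymptotically linear, and its score is built to be insensitive to the nuisance fit.

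The answer is nevertheless no, already for partially linear regression with Lasso nuisances. Two mechanisms are responsible. First, a resample carries the noise of the original sample in addition to its own, so a penalty calibrated to the original sample is too small. Second, cross-validation on a resample finds the noise of the original sample on both sides of each split and treats it as signal. Either way the refitted learner loses its rate, and the bootstrap distribution drifts toward zero.

We give three groups of results. Theorems~\ref{thm:lasso} and~\ref{thm:remedy} compute the drift for the Lasso and locate the boundary between consistency and failure under plug-in, cross-validated and frozen tuning. Theorem~\ref{thm:universal} treats black-box learners and arbitrary resampling algorithms. A scheme that works for all DML estimators must avoid repeated points and must use one particular sample size, which is $n/2$ if there is no rescaling. Theorem~\ref{thm:erm} shows how to keep a given exchangeably weighted bootstrap and still refit, for general scores and general penalized empirical risk minimizers.

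The closest earlier work, besides \citet{linhan26}, is the following. \citet{tang} allow refitting, but assume that the refitted nuisance is consistent, obeys a Donsker condition and leaves a negligible remainder. We determine when such remainders are negligible, and our positive result needs no Donsker condition. \citet{cattaneo} show that efficient leave-out and cross-fitted kernel estimators of the average density can be bootstrap inconsistent. In their setting the cause is that copies of one observation fall on both sides of the split, and respecting the split restores consistency. The failure found here persists when the split is respected.

That duplicates disturb data-driven tuning has long been noticed \citep{bickel,binder,coyle}, and freezing the tuning parameter is a customary response \citep{hallkang,tang}. We are not aware of an earlier threshold for either procedure in DML. Other known failures concern the nonregular Lasso coefficients themselves \citep{lahiri} or regression estimators in proportional dimension \citep{elkaroui,clarte}. The validity of subsampling for asymptotically linear statistics is classical \citep{wu,politis}, so the new part of Theorem~\ref{thm:universal} is necessity.

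Section~\ref{sec:setup} describes the estimators and the bootstrap procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:proofs} proves them.

\paragraph*{Notation.} We write $[n]=\{1,\dots,n\}$ and $\P f=\int f\,\d\P$. For a vector, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms, and $\|\cdot\|_0$ counts nonzero entries. The $L^q(\P)$ norm is $\|\cdot\|_{\P,q}$. The relations $\lesssim$ and $\asymp$ hide constants free of $n$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The symbols $o_\P$ and $O_\P$ refer to the joint law of the data and the resampling.

\section{Setup}\label{sec:setup}

\subsection{Double/debiased machine learning framework}

Let $X_1,\dots,X_n$ be independent with common law $\P$, which may change with $n$. The target $\theta_0\in\Theta\subset\bR^{d_\theta}$ and the nuisance $\eta_0$, an element of a convex subset of a normed space, satisfy $\P\psi(\cdot;\theta_0,\eta_0)=0$ for a known $\bR^{d_\theta}$-valued score $\psi$.

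Fix $K\ge2$ dividing $n$, split $[n]$ into folds $I_1,\dots,I_K$ of equal size, and put $N=n-n/K$. A learner applied to $\{X_i\}_{i\notin I_k}$ returns $\hat\eta_{0,k}$. Let $\check\theta_{0,k}$ minimize
\begin{equation}\label{eq:dml}
\Big\|\frac Kn\sum_{i\in I_k}\psi(X_i;\theta,\hat\eta_{0,k})\Big\|
\end{equation}
over $\Theta$, up to an error $o(n^{-1/2})$. The DML estimator is $\check\theta_0=K^{-1}\sum_k\check\theta_{0,k}$.

\begin{example}[Double Lasso]\label{ex:lasso}
Let $X=(Y,D,Z)$ with $Z\in\bR^p$ and
\[
D=Z^\top\gamma_0+V,\qquad Y=\theta_0D+Z^\top(\beta_0-\theta_0\gamma_0)+U .
\]
With $\eta=(\beta,\gamma)$, the partialling-out score is
\[
\psi(X;\theta,\eta)=\{Y-Z^\top\beta-\theta(D-Z^\top\gamma)\}(D-Z^\top\gamma),
\]
and \eqref{eq:dml} is minimized exactly. The vectors $\beta_0$ and $\gamma_0$ are estimated by the Lasso regressions of $Y$ and of $D$ on $Z$. For responses $y_i$ and a probability vector $w$, the Lasso minimizes
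\[
\frac12\sum_iw_i(y_i-Z_i^\top b)^2+\lambda\|b\|_1 .
\]
On the original data, $w$ is uniform on the training set. Each regression is tuned in one of two ways.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \emph{Plug-in.} Take $\lambda=A\hat\sigma\sqrt{2\log p/N}$, where $A\ge1$ is fixed and $\hat\sigma$ estimates the noise level from the training set. The penalty of \citet{bch} corresponds asymptotically to $A=1.1$.
\item \emph{Cross-validation.} Split the training set into a fixed number $K'\ge2$ of inner folds, of equal size up to rounding. Choose $\lambda\in\{1/n,2/n,\dots,1\}$ to minimize the average over inner folds of the validation mean squared error, and refit on the whole training set.
\end{enumerate}
\end{example}

\subsection{Bootstrap procedures}

We use the weights of \citet{pw}, as do \citet{linhan26}.

\begin{assumption}\label{asp:weights}
The vector $W=(W_1,\dots,W_n)$ is exchangeable, nonnegative, independent of the data, and sums to $n$. Moreover,
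\[
\limsup_{n}\int_0^\infty\sqrt{\P(W_1\ge t)}\,\d t<\infty,\qquad
\lim_{t_0\to\infty}\limsup_n\sup_{t\ge t_0}t^2\P(W_1\ge t)=0,
\]
and $n^{-1}\sum_i(W_i-1)^2\to c^2>0$ in probability.
\end{assumption}

Efron's multinomial weights and the Bayesian bootstrap both have $c=1$. We consider two ways of refitting, each of which produces an estimator $\check\theta_0^*$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The \emph{fold-preserving bootstrap} leaves every observation in its fold. It trains $\hat\eta_{0,k}^*$ on $\{X_i\}_{i\notin I_k}$ with weights $W_i$, and replaces the summands in \eqref{eq:dml} by $W_i\psi(X_i;\theta,\hat\eta^*_{0,k})$. For this scheme put $\kappa=1+c^2$.
\item The \emph{naive bootstrap} draws $n$ rows with replacement and treats them as a new data set, which is split into folds afresh. Here $W$ is the vector of multiplicities and $c=1$. Put $\kappa=2-1/K$.
\end{enumerate}
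The constant $\kappa$ is the factor by which resampling inflates the variance of an average over the training set. A bootstrap is \emph{consistent} if
\begin{equation}\label{eq:consistent}
\sup_{t\in\bR^{d_\theta}}\Big|\P\big(\sqrt n(\check\theta_0^*-\check\theta_0)/c\le t\mid X_1,\dots,X_n\big)-\P\big(\sqrt n(\check\theta_0-\theta_0)\le t\big)\Big|=o_\P(1).
\end{equation}

\section{Theory}\label{sec:theory}

We first recall the conditions of \citet[Assumptions 3.3 and 3.4]{ccddhnr}, with constants merged. They are also the conditions of \citet{linhan26}. Let $J_0$ be the Jacobian of $\theta\mapsto\P\psi(\cdot;\theta,\eta_0)$ at $\theta_0$.

\begin{assumption}\label{asp:dml}
There are constants $c_0,c_1>0$ and $q>2$, sets $\cT_n\ni\eta_0$, and sequences $n^{-1/2}\log n\le\tau_n\le\delta_n\to0$ such that the following hold for large $n$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The set $\Theta$ is bounded and contains the ball of radius $c_1n^{-1/2}\log n$ around $\theta_0$. The map $(\theta,\eta)\mapsto\P\psi(\cdot;\theta,\eta)$ is twice continuously G\^ateaux differentiable, and $2\|\P\psi(\cdot;\theta,\eta_0)\|\ge\|J_0(\theta-\theta_0)\|\wedge c_0$ on $\Theta$. The singular values of $J_0$ lie in $[c_0,c_1]$, and the covariance of $\psi(X;\theta_0,\eta_0)$ has eigenvalues at least $c_0$.
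\item For $\eta\in\cT_n$, the class $\cF_\eta=\{\psi_j(\cdot;\theta,\eta):j\le d_\theta,\ \theta\in\Theta\}$ is suitably measurable and has an envelope $F_\eta$ with $\|F_\eta\|_{\P,q}\le c_1$. For every probability measure $\mathrm Q$ and $0<x\le1$, its $L^2(\mathrm Q)$ covering number at radius $x\|F_\eta\|_{\mathrm Q,2}$ is at most $(c_1/x)^{c_1}$.
\item For $\eta\in\cT_n$, we have $\sup_\theta\|\P[\psi(\cdot;\theta,\eta)-\psi(\cdot;\theta,\eta_0)]\|\le\delta_n\tau_n$, and the G\^ateaux derivative of $\P\psi(\cdot;\theta_0,\cdot)$ at $\eta_0$ in the direction $\eta-\eta_0$ has norm at most $\delta_nn^{-1/2}$. If also $\|\theta-\theta_0\|\le\tau_n$, then $\|\psi(\cdot;\theta,\eta)-\psi(\cdot;\theta_0,\eta_0)\|_{\P,2}\le\delta_n$, and the second derivative of $\P\psi$ along the segment from $(\theta_0,\eta_0)$ to $(\theta,\eta)$ has norm at most $\delta_nn^{-1/2}$.
\item With probability tending to one, $\hat\eta_{0,k}\in\cT_n$ for all $k$.
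\end{enumerate}
\end{assumption}

Put $\bar\psi_0=-J_0^{-1}\psi(\cdot;\theta_0,\eta_0)$ and $\Sigma^2=\P\bar\psi_0\bar\psi_0^\top$. Under Assumption~\ref{asp:dml}, Theorem 3.3 of \citet{ccddhnr} gives
\begin{equation}\label{eq:linear}
\sqrt n(\check\theta_0-\theta_0)=n^{-1/2}\sum_{i=1}^n\bar\psi_0(X_i)+o_\P(1),
\end{equation}
and this quantity is asymptotically $N(0,\Sigma^2)$. Define
\[
\mathbb G_n^*\bar\psi_0=n^{-1/2}\sum_{i=1}^n(W_i-1)\bar\psi_0(X_i),\qquad a_n=n^{-1/2}\,\E\max_iW_i .
\]
If Assumption~\ref{asp:weights} also holds, then $a_n\to0$, and the conditional law of $\mathbb G_n^*\bar\psi_0$ is asymptotically $N(0,c^2\Sigma^2)$ in probability. See \citet{pw} and, for varying $\P$, Step VI in the main proof of \citet{linhan26}. Hence a bootstrap is consistent whenever $\sqrt n(\check\theta_0^*-\check\theta_0)=\mathbb G_n^*\bar\psi_0+o_\P(1)$.

We now specialize to Example~\ref{ex:lasso}.

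\begin{assumption}\label{asp:lasso}
Fix $\epsilon\in(0,1/4)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The variables $Z\sim N(0,I_p)$, $U$ and $V$ are independent. The laws of $U$ and $V$ are fixed, centered and nondegenerate, and have all moments. The parameter $\theta_0\ne0$ is fixed and interior to the compact interval $\Theta$.
\item We have $\|\beta_0\|_0\vee\|\gamma_0\|_0\le s$, where $1\le s\le p\wedge n^{1/2-\epsilon}$ and $2\le p\le n^{1/\epsilon}$. Any plug-in estimate $\hat\sigma$ has relative error $O_\P(n^{-\epsilon})$.
\item Assumption~\ref{asp:weights} holds, $\max_iW_i=O_\P(\log^Cn)$ for some $C$, and $n^{-1}\sum_i(W_i-1)^2=c^2+o_\P(1/\log n)$.
\end{enumerate}
\end{assumption}

Efron's and the Bayesian bootstrap satisfy (iii). The noise levels of the two regressions, and the correlation of their noises, are
\[
\sigma_1^2=\mathrm{Var}(U+\theta_0V),\qquad\sigma_2^2=\mathrm{Var}(V),\qquad\rho=\theta_0\sigma_2/\sigma_1,
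\]
so that $0<|\rho|<1$. Let $\soft_t(x)=\mathrm{sign}(x)(|x|-t)_+$ denote soft thresholding. For standard normal $G,G'$ with correlation $\varrho$, define
\begin{gather*}
R_\varrho(t,t')=\E[\soft_t(G)\soft_{t'}(G')],\qquad r(t)=\E[\soft_t(G)^2],\qquad d(t)=2\bar\Phi(t),\\
\Gamma(t)=r(t)-R_\rho(t,t)/\rho .
\end{gather*}
Lemma~\ref{lem:gauss} shows that $\Gamma(t)>0$ for $t>0$.

\begin{theorem}[Sharp thresholds for the double Lasso]\label{thm:lasso}
Suppose Assumption~\ref{asp:lasso} holds. Consider the fold-preserving or the naive bootstrap in either of the following settings.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The plug-in penalties are used for both the data and the resamples, and $p^{1-A^2/\kappa}\le n^{1-\epsilon}$. Put $t_n=A\sqrt{2\log p/\kappa}$.
\item The penalties are cross-validated, $p\le n^{1-\epsilon}$, and the weights are Efron's. Cross-validation is repeated on each resampled training set by splitting its rows, copies included, at random. Put $\kappa'=\kappa+1/(K'-1)$ and $t_n=t_*\sqrt{\kappa'/\kappa}$, where $t_*>0$ is the unique solution of
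\[
t\,\bar\Phi(t)/\phi(t)=1-(\kappa-1)/\kappa'.
\]
\end{enumerate}
Then the original estimator satisfies Assumption~\ref{asp:dml}, and
\begin{equation}\label{eq:drift}
\sqrt n(\check\theta_0^*-\check\theta_0)=\mathbb G_n^*\bar\psi_0-\theta_0B_n+o_\P(1+B_n),\qquad
B_n=\frac{\kappa K}{K-1}\,\frac{p\,\Gamma(t_n)}{\sqrt n}.
\end{equation}
The bootstrap is consistent if and only if $B_n\to0$, that is, if and only if
\[
p^{1-A^2/\kappa}=o\big(\sqrt n\,\log^{3/2}p\big)\quad\text{in (a)},\qquad\qquad p=o(\sqrt n)\quad\text{in (b)}.
\]
If $B_n\to B\in[0,\infty]$, the percentile and basic intervals of nominal level $2\Phi(z)-1$ formed from $(\check\theta_0^*-\check\theta_0)/c$ have limiting coverage $\Phi(b+z)-\Phi(b-z)$, where $b=|\theta_0|B/(c\Sigma)$. This limit is zero when $B=\infty$.
\end{theorem}

In (b), sparsity does not help: the bootstrap fails for $p\gg\sqrt n$ even if $\beta_0=\gamma_0=0$. With $K'=10$ and $\kappa=2$ one finds $t_n\approx0.68$. Cross-validation on a resample therefore picks a threshold that about half of the pure-noise coordinates exceed.

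In (a), the drift grows slowly. For $A=1.1$ and $\kappa=2$, failure begins near $p=n^{1.27}$. Since $\kappa>1$, every weighting scheme in Assumption~\ref{asp:lasso} fails for some $A>1$ and some polynomial $p$. On the other hand, $A\ge\sqrt\kappa$ is always safe.

The next result examines two natural remedies for (b).

\begin{theorem}[Frozen and grouped cross-validation]\label{thm:remedy}
Suppose Assumption~\ref{asp:lasso} holds, $p\le n^{1-\epsilon}$, and the original penalties are cross-validated. Consider the fold-preserving bootstrap.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Suppose the resamples reuse the penalties selected on the original data. Let $p=n^{\pi+o(1)}$ and $s=n^{\varsigma+o(1)}$ with $0<\varsigma<\pi$, and let $\beta_0$ and $\gamma_0$ each have exactly $s$ nonzero entries, all of magnitude at least $n^{-1/4}$. Put
\[
\vartheta=\frac{K'}{(K'-1)\kappa},\qquad\nu=(1-\vartheta)\pi+\vartheta\varsigma .
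\]
The bootstrap is consistent if $\nu<1/2$. If $\nu>1/2$, it is inconsistent and both intervals have coverage tending to zero.
\item Suppose cross-validation is repeated with every observation kept in its original inner fold, and with the weights used in both training and validation. Then the bootstrap is consistent.
\end{enumerate}
\end{theorem}

For example, with Efron's weights and $K'=10$, freezing the penalty fails at $p=n^{0.9}$ and $s=n^{0.3}$.

These remedies depend on knowing how the learner works. We next ask what can be done when it is a black box. A \emph{resampling scheme} is any sequence of randomized maps from $(X_1,\dots,X_n)$ to $(X_1^*,\dots,X_m^*)$, where $m=m_n\to\infty$ is a deterministic multiple of $K$ and the output is conditionally exchangeable. Exchangeability only means that the rows are shuffled before being split. The new points need not be among the old ones. Let $\check\theta_0^*$ be the DML estimator for sample size $m$, applied to the resample.

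Fix an atomless law $\P$ on a Euclidean space and a constant $c\in(0,\infty)$. Call the scheme \emph{universal} if \eqref{eq:consistent} holds for every score and learner that satisfy Assumption~\ref{asp:dml} under $\P$.

\begin{theorem}[Resampling schemes valid for all DML estimators]\label{thm:universal}
Every universal scheme satisfies
\begin{equation}\label{eq:universal}
\P(X_1^*,\dots,X_m^*\text{ are distinct})\to1\qquad\text{and}\qquad\frac mn\to\frac1{1+c^2}.
\end{equation}
Conversely, suppose a scheme draws from the observations, with exchangeable multiplicities that are independent of the data. If it satisfies \eqref{eq:universal}, then it is universal.
\end{theorem}

Thus, among schemes of the latter type with $c=1$, only sampling $n/2+o(n)$ observations without replacement is universal, up to events of vanishing probability. Moreover, no scheme of size $m=n$ is universal in the sense of \eqref{eq:consistent}, even if smoothing or simulation removes all ties.

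Between the Lasso and a black box lie the penalized empirical risk minimizers. For these, any weights in Assumption~\ref{asp:weights} can be used. Let $\mathcal H_n$ be a set of nuisance values, $\ell$ a loss, $\mathrm{pen}_n$ a penalty, $\eta_n^\circ\in\mathcal H_n$ a deterministic reference point and $\Delta_n\ge0$ a tolerance. For a probability vector $w$, define
\[
\mathcal M(w)=\Big\{\eta\in\mathcal H_n:\ \sum_iw_i\{\ell(X_i;\eta)-\ell(X_i;\eta_n^\circ)\}+\mathrm{pen}_n(\eta)-\mathrm{pen}_n(\eta_n^\circ)\le\Delta_n\Big\}.
\]
This set contains every $\Delta_n$-approximate minimizer of the weighted penalized risk. The usual proof of a convergence rate shows that all of $\mathcal M(w)$ is close to $\eta_0$ when $w$ is uniform.

\begin{theorem}[Refitting penalized empirical risk minimizers]\label{thm:erm}
Suppose Assumptions~\ref{asp:weights} and~\ref{asp:dml}(i)--(iii) hold. Suppose there are positive integers $j_n=o(\sqrt n/a_n)$ such that, for $w$ uniform on $[j_n]$,
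\begin{equation}\label{eq:basic}
\P\big(\mathcal M(w)\not\subset\cT_n\big)=o(1/n).
\end{equation}
Let $\hat\eta_{0,k}$ and $\hat\eta^*_{0,k}$ be selected, without using the data in $I_k$, from $\mathcal M(w)$ with $w_i$ proportional to $\ind(i\notin I_k)$ and to $W_i\ind(i\notin I_k)$, respectively. Then \eqref{eq:linear} holds and the fold-preserving bootstrap is consistent.
\end{theorem}

\begin{remark}
No convexity or Donsker condition is imposed. For Efron's bootstrap, $\sqrt na_n\sim\log n/\log\log n$ \citep[Proposition 3.1]{linhan26}, so it suffices to tune the learner as if the sample size were $n/\log n$. If the nuisance has several components and $\cT_n$ is a product, the condition may be checked for each component separately.

As an example, take least squares with bounded responses over a uniformly bounded class, such as a sieve or a class of neural networks, with $\Delta_n=0$. Let $\alpha_n$ be its $L^2$ approximation error and $\mathcal E_n$ its sup-norm entropy at radius $1/n$. Bernstein's inequality and a union bound give \eqref{eq:basic} for an $L^2$ ball of squared radius $O\{\alpha_n^2+(\mathcal E_n+\log n)/j_n\}$. Refitting then costs one logarithmic factor in the usual rate condition.
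\end{remark}

Finally, the direction of the drift in \eqref{eq:drift} is not special to the Lasso.

\begin{proposition}[Attenuation for an arbitrary learner]\label{prop:mehler}
Let $D=V$ and $Y=\theta_0D+U$, where $U,V$ are independent nondegenerate centered normals, independent of covariates $Z$ with an arbitrary law. Condition on the covariates and on all resampling and algorithmic randomness. Let $H(y)\in\bR^n$ be the predictions at $Z_1,\dots,Z_n$ made by a refitted learner from responses $y\in\bR^n$. Suppose the same $H$ is used for both regressions, $H(xy)=xH(y)$ for all real $x$, and $H(\mathbf V)$ is square integrable, where $\mathbf V=(V_1,\dots,V_n)$. Then, for any evaluation weights $u_i\ge0$, the partialling-out score satisfies
\[
\E\sum_iu_i\psi(X_i;\theta_0,\hat\eta^*)=-\iota\,\theta_0\min_{\mathbf L\in\bR^{n\times n}}\E\sum_iu_i\{H(\mathbf V)-\mathbf L\mathbf V\}_i^2
\qquad\text{for some }\iota\in[1-\rho^2,1].
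\]
\end{proposition}

In this model, the bootstrap estimating equation is therefore unbiased for linear smoothers. For other learners it is biased toward zero, in proportion to $\theta_0$ and to the nonlinear part of the learner's variance. This is in line with a simulation of \citet[Table 6]{xu}, outside our assumptions, in which a large effect and random forests gave 98\% coverage for the Wald interval and 3\% for the percentile interval.

\begin{remark}[Scope]
Theorems~\ref{thm:lasso} and~\ref{thm:remedy} are proved for isotropic Gaussian covariates, and stop short of the regime in which the refitted Lasso selects of order $n$ variables. The failure they establish is in the location of the bootstrap distribution. They make no claim about bootstrap standard errors, or about $\theta_0=0$.
\end{remark}

\section{Technical details}\label{sec:proofs}

\paragraph*{Additional notation.} An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-x})$ for every $x>0$. We write $A_n\prec A_n'$, or $A_n=O_\prec(A_n')$, if $|A_n|\le n^\delta A_n'$ w.o.p.\ for every $\delta>0$. Such a bound is uniform in an index if the event holds for all values of the index at once.

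In the double Lasso model we divide each response, and its penalty, by its noise level. The two regressions, indexed by $a\in\{1,2\}$, then have coefficients and noises
\[
\beta^1=\beta_0/\sigma_1,\quad e^1=(U+\theta_0V)/\sigma_1,\qquad\beta^2=\gamma_0/\sigma_2,\quad e^2=V/\sigma_2 .
\]
Put $\rho_{12}=\rho_{21}=\rho$ and $\rho_{aa}=1$. A probability vector $w$ on $[n]$ is \emph{regular} if $\|w\|_\infty\le n^{-1}\log^{C'}n$ and $\|w\|^2\le C'/n$, for a fixed large $C'$. For training weights $w$ and evaluation weights $u$, let
\[
\omega=\|w\|,\quad\chi=\frac{\langle u,w\rangle}{\omega^2},\quad\Omega_w=\sum_iw_iZ_iZ_i^\top,\quad\xi^a=\sum_iw_ie_i^aZ_i,\quad\zeta^a=\sum_iu_ie_i^aZ_i .
\]
The number $\chi$ measures the overlap between training and evaluation. Let $h_a$ be the error of the Lasso with weights $w$ and penalty $\lambda_a$, and let $h_a^0=\soft_{\lambda_a}(\beta^a+\xi^a)-\beta^a$, with thresholding applied coordinatewise. Define
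\begin{align*}
Q_{ab}&=\sum_iu_i(e_i^a-Z_i^\top h_a)(e_i^b-Z_i^\top h_b),\\
M_{ab}&=Q_{ab}-\sum_iu_ie_i^ae_i^b=h_a^\top\Omega_uh_b-\langle\zeta^a,h_b\rangle-\langle\zeta^b,h_a\rangle .
\end{align*}
When only one regression is involved we drop the index $a$, and $S$ denotes the support of its coefficient vector.

\begin{proof}[Proof of Theorem~\ref{thm:lasso}]
We apply the lemmas of Section~\ref{sec:aux} conditionally on the resampling randomness, which is independent of the data.

\step{Step I.} We first describe the weights. For the fold-preserving bootstrap, given the order statistics of $W$, the weights on a fixed set of indices form a simple random sample. By Assumption~\ref{asp:lasso}(iii) and Chebyshev's inequality, the averages of $W_i$ and $W_i^2$ over any fixed fraction of the indices are $1+o_\P(1/\log n)$ and $\kappa+o_\P(1/\log n)$.

For Efron's weights, the rows of a resampled training set are $N+O_\P(\sqrt n)$ independent uniform draws from a pool of $\Pi=N/(\kappa-1)$ observations. The pool is the complement of $I_k$ if folds are preserved, and $[n]$ otherwise. The indicators that two draws coincide are pairwise independent. Hence, if $w$ and $u$ are the frequency vectors of two disjoint blocks of order $n$ such draws, and the first block has $n'$ draws,
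\[
\|w\|^2=1/n'+1/\Pi+O_\P(n^{-3/2}),\qquad\langle u,w\rangle=1/\Pi+O_\P(n^{-3/2}).
\]
It follows that all weight vectors below are regular with probability tending to one. In both schemes,
\begin{equation}\label{eq:outer}
N\omega^2=\kappa+o_\P(1/\log n)\qquad\text{for each outer training set}.
\end{equation}
In setting (b), moreover,
\begin{equation}\label{eq:inner}
N\omega^2=\kappa'+o_\P(1),\qquad\chi=\chi'+o_\P(1)\qquad\text{for each inner split},
\end{equation}
where $\chi'=(\kappa-1)/\kappa'\in(0,1)$.

\step{Step II.} We check Assumption~\ref{asp:dml} for the original estimator. With plug-in tuning, apply Lemma~\ref{lem:lasso}(i) with $\omega=N^{-1/2}$ and $t_0=A\sqrt{2\log p}-1/\log n$, for which $pd(t_0)\lesssim1$. With cross-validation, apply Lemma~\ref{lem:cv}. In both cases the fitted nuisance belongs, with probability tending to one, to
\[
\cT_n=\{(\beta,\gamma):\|\beta-\beta_0\|\vee\|\gamma-\gamma_0\|\le n^{-1/4-\epsilon/4}\}.
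\]
The score is affine in $\theta$, has bounded moments of every order on $\cT_n$, and satisfies
\[
\P\psi(\cdot;\theta,\eta)=(\theta_0-\theta)\sigma_2^2+\langle\beta-\beta_0-\theta(\gamma-\gamma_0),\gamma-\gamma_0\rangle .
\]
So the assumption holds with $\tau_n=n^{-1/2}\log n$ and $\delta_n=n^{-\epsilon/4}$, and $\bar\psi_0=UV/\sigma_2^2$.

\step{Step III.} We reduce \eqref{eq:drift} to a statement about $M_{ab}$. Let $w$ and $u$ be the normalized training and evaluation weights of outer fold $k$. The root of the bootstrap estimating equation is
\[
\theta_0+\frac{\sigma_1}{\sigma_2}\,\frac{Q_{12}-\rho Q_{22}}{Q_{22}}
=\theta_0+\frac1{Q_{22}}\Big\{\sum_iu_i\bar\psi_0(X_i)+\frac{\sigma_1}{\sigma_2}(M_{12}-\rho M_{22})\Big\}.
\]
Here $\sum_iu_i\bar\psi_0(X_i)=O_\P(n^{-1/2})$. In every case below $M_{ab}=o_\P(1)$, so $Q_{22}=1+o_\P(1)$ and the root lies in $\Theta$ with probability tending to one. The total weight of each evaluation fold is $(1+o_\P(1))n/K$. Averaging over $k$ and subtracting \eqref{eq:linear} gives
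\begin{equation}\label{eq:reduce}
\sqrt n(\check\theta_0^*-\check\theta_0)=\mathbb G_n^*\bar\psi_0+\frac1K\sum_{k=1}^K(1+o_\P(1))\frac{\sigma_1}{\sigma_2}\sqrt n\,(M_{12}-\rho M_{22})^{(k)}+o_\P(1).
\end{equation}
Since $\rho\sigma_1/\sigma_2=\theta_0$, it suffices to show, for each fold, that
\begin{equation}\label{eq:goal}
\sqrt n(M_{12}-\rho M_{22})=-\rho B_n+o_\P(1+B_n).
\end{equation}
Write $t_a=\lambda_a/\omega$. Whenever Lemma~\ref{lem:lasso}(i) applies, it gives
\begin{equation}\label{eq:difference}
M_{12}-\rho M_{22}=p\omega^2\big[R_\rho(t_1,t_2)-\rho r(t_2)-\chi\rho\{d(t_1)-d(t_2)\}\big]+O_\prec(\mathrm{err}(t_0)),
\end{equation}
with $\mathrm{err}(t_0)$ as defined there. When $t_1=t_2=t$, the bracket equals $-\rho\Gamma(t)$, whatever the value of $\chi$.

\step{Step IV.} Consider setting (a). Put $\bar t=A\sqrt{2\log p/(N\omega^2)}$. By \eqref{eq:outer}, $\bar t^2=t_n^2+o_\P(1)$, and by assumption $t_a=\bar t\,(1+O_\P(n^{-\epsilon}))$. Take $t_0=\bar t-1/\log n$. By Lemma~\ref{lem:gauss}(i), with probability tending to one,
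\[
pd(t_0)\asymp pd(t_n)\le p^{1-A^2/\kappa}\le n^{1-\epsilon},
\]
so \eqref{eq:difference} applies. By the same lemma, replacing $t_1$ and $t_2$ by $\bar t$ changes the bracket by $O_\P(n^{-\epsilon/2}d(t_n))$.

Lemma~\ref{lem:gauss}(ii) gives $\Gamma(\bar t)=(1+o_\P(1))\Gamma(t_n)$ and $d(t_n)\lesssim\Gamma(t_n)\log n$. All error terms are therefore $o_\P((1+B_n)/\sqrt n)$, which proves \eqref{eq:goal}. It also gives $B_n\asymp p^{1-A^2/\kappa}/(\sqrt n\log^{3/2}p)$.

\step{Step V.} Consider setting (b), where $B_n\asymp p/\sqrt n$. Up to a term free of $\lambda$, the cross-validation criterion for regression $a$ is the average of $M_{aa}$ over the inner splits. Passing to subsequences, we may treat two cases.

\emph{Case 1: $p\ge n^{1/2-\epsilon/4}$.} Here $\mathrm{err}(0)\le2n^{-\epsilon/12}p/n$. Write $\lambda=t\sqrt{\kappa'/N}$ and $g=r-2\chi'd$. By Lemma~\ref{lem:lasso}(i) with $t_0=0$ and by \eqref{eq:inner}, each inner split satisfies
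\[
M_{aa}=\frac{p\kappa'}N\{g(t)+o_\P(1)\}\qquad\text{uniformly over }\lambda\le\omega\log n .
\]
For larger $\lambda$, the vector $h^0$ is supported on $S$, because $\|\xi\|_\infty\le\omega\log n$ w.o.p. Lemma~\ref{lem:lasso}(ii) then gives
\[
|\langle\zeta,h\rangle|\le\|\zeta_S\|\,\|h^0\|+\|\zeta\|\,\|h-h^0\|\prec(\sqrt{s/n}+p/n)\|h\| .
\]
Since $h^\top\Omega_uh\ge\|h\|^2/2$ w.o.p., we obtain $M_{aa}\ge-O_\prec(s/n+p^2/n^2)=-o_\P(p/n)$ uniformly over these $\lambda$.

By Lemma~\ref{lem:gauss}(iii), $g$ has the unique minimizer $t_*$, and $g(t_*)<0=g(\infty)$. The grid has spacing $O(n^{-1/2})$ in $t$. Hence the selected penalty is $(t_*+o_\P(1))\sqrt{\kappa'/N}$ for both regressions. By \eqref{eq:outer}, the outer fits have $t_a=t_n+o_\P(1)$, and \eqref{eq:difference} with $t_0=0$ yields \eqref{eq:goal}.

\emph{Case 2: $p<n^{1/2-\epsilon/4}$.} We have $\|\xi\|,\|\zeta\|\prec\sqrt{p/n}$. By Lemma~\ref{lem:lasso}(ii), each inner split satisfies $M_{aa}=(1+o(1))\|h^0\|^2+O_\prec(p/n)$ uniformly in $\lambda$. At the smallest grid point, $\|h^0\|\le\|\xi\|+\sqrt p\,\lambda\prec\sqrt{p/n}$. The inner fits at the selected penalty therefore also have $\|h^0\|\prec\sqrt{p/n}$.

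Changing the training weights changes $h^0$ by no more than it changes $\xi$, so the outer fit obeys the same bound. Hence $M_{ab}\prec p/n$. This proves \eqref{eq:goal}, since both of its sides tend to zero.

\step{Step VI.} By Markov's inequality, a term that is $o_\P(1)$ also tends to zero in conditional probability, in probability. Suppose $B_n\to B$. If $B<\infty$, \eqref{eq:drift} shows that the conditional law of $\sqrt n(\check\theta_0^*-\check\theta_0)/c$ converges to $N(-\theta_0B/c,\Sigma^2)$. If $B=\infty$, all of its quantiles diverge in the same direction. Together with \eqref{eq:linear}, this gives the coverage formula. Applying it along subsequences gives the criterion for consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remedy}]
{\bf Part I. Proof of (a).} We first locate the penalty selected on the original data. Write $\lambda=t\omega_0$, where $\omega_0^2=K'/\{(K'-1)N\}$, and put $\bar t^2=2\log(p/s)\asymp\log n$. By \eqref{eq:cv1}, the contribution of each inner split to the criterion is $(1+o(1))(\|h_S^0\|^2+\|h^0_{S^c}\|^2)+O_\prec(1/n)$.

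Since soft thresholding is 1-Lipschitz,
\[
\|h_S^0\|=\Big\{\sum_{j\in S}(|\beta_j|\wedge\lambda)^2\Big\}^{1/2}+O_\P(\sqrt{s/n})
\]
uniformly in $\lambda$. The first term is nondecreasing in $\lambda$ and equals $\sqrt s\,t\omega_0$ for $t\le\log n$. The term $\|h^0_{S^c}\|^2$ is given by \eqref{eq:cv2}. By Lemma~\ref{lem:gauss}(ii), it is $o_\P(s/n)$ at the grid point nearest $\bar t$, so the criterion there is $(1+o_\P(1))s\omega_0^2\bar t^2$.

Fix $\delta\in(0,1)$. For $t\ge(1+\delta)\bar t$, the term $\|h^0_S\|^2$ alone exceeds this value by a constant factor. For $t\le(1-\delta)\bar t$, the term $\|h^0_{S^c}\|^2$ exceeds it by a power of $n$. The selected value of $t$ is thus $(1+o_\P(1))\bar t$.

By \eqref{eq:outer}, the bootstrap fits have $t_a^2=(1+o_\P(1))\,2\vartheta\log(p/s)$, and so $pr(t_2)=n^{\nu+o_\P(1)}$. For correlation $\rho$,
\[
\P(|G|+|G'|>t_1+t_2)\le4\exp\Big\{-\frac{(t_1+t_2)^2}{4(1+|\rho|)}\Big\}.
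\]
As $|\rho|<1$ and $t_1/t_2\to1$ in probability, H\"older's inequality gives $R_\rho(t_1,t_2)=o_\P(r(t_2))$.

Now apply \eqref{eq:difference} with $\chi=0$ and $t_0^2=(1-\delta)\,2\vartheta\log(p/s)$. It holds uniformly in the penalties, so their dependence on the data is harmless. For small enough $\delta$, the error is negligible relative to $n^{-1/2}+p\omega^2r(t_2)$. Then \eqref{eq:reduce} becomes
\[
\sqrt n(\check\theta_0^*-\check\theta_0)=\mathbb G_n^*\bar\psi_0-\theta_0\,n^{\nu-1/2+o_\P(1)}+o_\P(1),
\]
and we conclude as in Step VI above.

\step{Part II. Proof of (b).} In each inner split, the training and validation weights have disjoint supports. By Step I above, the ratio of the inner to the outer value of $\omega^2$ tends to $K'/(K'-1)>1$. Lemma~\ref{lem:cv} gives $\hat\eta_{0,k}^*\in\cT_n$ with probability tending to one, and Lemma~\ref{lem:refit} completes the proof.
\end{proof}

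\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\mathbb P_n$ and $\mathbb P_m^*$ be the empirical measures of the data and of the resample. Let $\mathbf X^*$ be the first training set of the resample, of size $m'=m-m/K$. Since $\P$ is atomless, there are $\{-1,1\}$-valued functions $f_1,f_2,\dots$ that are independent and centered under $\P$. In Steps I--III, the scheme is assumed universal.

The score $f(x)-\theta$ has no nuisance. Universality therefore implies that, for every bounded $f$ with positive variance,
\begin{equation}\label{eq:means}
\sqrt n(\mathbb P_m^*-\mathbb P_n)f\ \text{ converges conditionally to }N(0,c^2\,\mathrm{Var}\,f).
\end{equation}

\step{Step I.} We claim that $\P^{m'}(\mathcal A_n)\to0$ implies $\P(\mathbf X^*\in\mathcal A_n)\to0$, along any subsequence. Suppose not, and pass to a subsequence on which $m'$ is strictly increasing and $\P(\mathbf X^*\in\mathcal A_n)\ge\delta>0$.

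Take $\psi=f_1(x)+\eta^2-\theta$, with $\theta_0=\eta_0=0$ and $\Theta=[-3,3]$. Let the learner return the indicator of $\mathcal A_n$ on training sets whose size is the corresponding $m'$, and zero on training sets of all other sizes. Assumption~\ref{asp:dml} holds with $\cT_n=\{0\}$, and $\check\theta_0=\mathbb P_nf_1$ with probability tending to one.

On the other hand, $\check\theta_0^*\ge\mathbb P_m^*f_1+1/K$ whenever $\mathbf X^*\in\mathcal A_n$. By \eqref{eq:means}, $\sqrt n(\check\theta_0^*-\check\theta_0)$ is not tight, a contradiction. Like the examples of \citet{beran}, this learner is of Hodges type.

\step{Step II.} Take $\mathcal A_n$ to be the null set of samples that contain a repeated point. By exchangeability, a repeated pair in the resample falls within $\mathbf X^*$ with probability bounded away from zero. Step I then gives the first part of \eqref{eq:universal}.

\step{Step III.} Suppose that $(1+c^2)m/n\to v\in[0,\infty]\setminus\{1\}$ along a subsequence. Fix $L$ and put $\mathbf f=(f_1,\dots,f_L)$. By \eqref{eq:means}, the ordinary central limit theorem and the Cram\'er--Wold device,
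\[
\sqrt n\,\mathbb P_m^*\mathbf f\ \text{ converges in law to }N(0,(1+c^2)I_L).
\]
Also $\mathbb P_m^*f_jf_l\to\ind(j=l)$ in probability. Given the unordered resample, $\mathbf X^*$ is a simple random sample from it. Let $\bar{\mathbf f}$ be the mean of $\mathbf f$ over $\mathbf X^*$. By the finite-population central limit theorem \citep{hajek}, $\sqrt{m'}(\bar{\mathbf f}-\mathbb P_m^*\mathbf f)$ converges conditionally to $N(0,I_L/K)$. Hence
\[
\sqrt{m'}\,\bar{\mathbf f}\ \text{ converges in law to }N(0,v'I_L),\qquad v'=(1-1/K)v+1/K\ne1 .
\]
If $v=\infty$, this means that $m'\|\bar{\mathbf f}\|^2\to\infty$ in probability.

For an independent sample from $\P$, in contrast, $m'\|\bar{\mathbf f}\|^2/L$ has mean one and variance at most $2/L$. Put $\delta=\min(|v'-1|/2,1)$ and
\[
\mathcal A_{n,L}=\big\{\,\big|m'\|\bar{\mathbf f}\|^2/L-1\big|>\delta\big\}.
\]
Then $\P^{m'}(\mathcal A_{n,L})\le2/(L\delta^2)$, whereas $\liminf_n\P(\mathbf X^*\in\mathcal A_{n,L})\to1$ as $L\to\infty$. Letting $L$ grow slowly with $n$ contradicts Step I. This proves the second part of \eqref{eq:universal}.

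\step{Step IV.} For the converse, exchangeability and \eqref{eq:universal} show that the scheme agrees, with probability tending to one, with simple random sampling of $m$ observations. Such a resample consists of independent draws from $\P$, so \eqref{eq:linear} applies at both sample sizes. Therefore
\[
\sqrt n(\check\theta_0^*-\check\theta_0)=\mathbb G_n^*\bar\psi_0+o_\P(1),\qquad W_i=(n/m)\ind(i\text{ is sampled}).
\]
These weights satisfy Assumption~\ref{asp:weights}, with limit $\lim(n/m-1)=c^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Let $w$ be the normalized training weights of fold $k$. Their normalizing sum is $(1+o_\P(1))N$, as shown in the proof of Lemma~\ref{lem:refit}. Since $j_n\E\max_iW_i=o(n)$, we have $\|w\|_\infty\le1/j_n$ with probability tending to one.

The probability vectors on $N$ points with entries at most $1/j_n$ form a polytope, whose vertices are the uniform distributions on subsets of size $j_n$. By Carath\'eodory's theorem, $w$ is a convex combination of at most $N$ vertices $w^{(1)},\dots,w^{(N)}$, which depend only on $W$. The inequality defining $\mathcal M(w)$ is affine in $w$, so
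\[
\mathcal M(w)\subset\bigcup_{l\le N}\mathcal M(w^{(l)}).
\]
Given $W$, each $w^{(l)}$ is uniform on $j_n$ independent observations. By \eqref{eq:basic} and a union bound, $\hat\eta_{0,k}^*\in\cT_n$ with probability tending to one.

Because $a_n\ge n^{-1/2}$, we have $j_n=o(n)$, and the same argument applies to $\hat\eta_{0,k}$. Thus Assumption~\ref{asp:dml} holds in full, and Lemma~\ref{lem:refit} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mehler}]
Put $\mathcal R(y)=y-H(y)$ and $\mathbf V'=(\sigma_2/\sigma_1)(Y_1,\dots,Y_n)$. Then $\mathbf V'$ is a $\rho$-correlated copy of $\mathbf V$, and
\[
\psi(X_i;\theta_0,\hat\eta^*)=(\sigma_1/\sigma_2)\mathcal R_i(\mathbf V')\mathcal R_i(\mathbf V)-\theta_0\mathcal R_i(\mathbf V)^2 .
\]
Let $q_j$ be the expected $u$-weighted squared norm of the degree-$j$ Hermite component of $\mathcal R(\mathbf V)$. Since $\mathcal R$ is odd, $q_j=0$ for even $j$. By Mehler's formula, the expectation in question is
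\[
\frac{\sigma_1}{\sigma_2}\sum_j\rho^jq_j-\theta_0\sum_jq_j=-\theta_0\sum_{j\ge3}(1-\rho^{j-1})q_j .
\]
Finally, $\sum_{j\ge3}q_j$ equals the minimum in the statement.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}[Gaussian soft thresholding]\label{lem:gauss}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $t,t'\ge t_0\ge0$, the function $R_\varrho(t,t')$ and its partial derivatives in $\varrho$, $t$ and $t'$ are bounded in absolute value by $d(t_0)$. Also $|(\log d)'(t)|\le1+t$.
\item For $t$ bounded away from zero, $\Gamma(t)\asymp r(t)\asymp d(t)/t^2\asymp t^{-3}e^{-t^2/2}$ and $|\Gamma'(t)|\lesssim t\,\Gamma(t)$.
\item For $\chi'\in(0,1)$, the function $g=r-2\chi'd$ decreases strictly up to the unique solution $t_*$ of $t\bar\Phi(t)/\phi(t)=1-\chi'$, and then increases strictly to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $|G|>t$, the overshoot $|G|-t$ is stochastically smaller than $|G|$. Hence $\E|\soft_t(G)|\le d(t)$ and $r(t)\le d(t)$. Moreover $|\partial_tR_\varrho|\le\E|\soft_{t'}(G')|$, and Gaussian integration by parts gives $\partial_\varrho R_\varrho=\P(|G|>t,|G'|>t')$. With the Cauchy--Schwarz inequality and Mills' inequality, this proves (i).

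For (ii), the function $\soft_t$ is odd and its first Hermite coefficient is $d(t)$. Mehler's formula gives
\[
(1-\rho^2)\{r(t)-d(t)^2\}\le\Gamma(t)\le r(t)-d(t)^2 .
\]
The difference $r-d^2$ is positive for $t>0$, because $\soft_t$ is not linear. As $t\to\infty$, we have $r(t)\sim4\phi(t)/t^3$, $d(t)\sim2\phi(t)/t$ and $\E|\soft_t(G)|\sim2\phi(t)/t^2$. Since $|\Gamma'(t)|\lesssim\E|\soft_t(G)|$, claim (ii) follows.

For (iii), differentiation gives $g'(t)=4\phi(t)\{t\bar\Phi(t)/\phi(t)-(1-\chi')\}$. The function $t\bar\Phi(t)/\phi(t)=\int_0^\infty e^{-y-y^2/(2t^2)}\,\d y$ increases strictly from $0$ to $1$.
\end{proof}

\begin{lemma}[The Lasso on reweighted data]\label{lem:lasso}
Suppose Assumption~\ref{asp:lasso}(i)--(ii) holds, and let $u,w$ be deterministic and regular. The constants below do not depend on $u,w$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $0\le t_0<\log n$ satisfy $pd(t_0)\lesssim n^{1-\epsilon}$. Put
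\[
\ell_0=s+pd(t_0),\qquad\mathrm{err}(t_0)=n^{-\epsilon/3}\{n^{-1/2}+pd(t_0)/n\}.
\]
Uniformly over $\lambda_a=t_a\omega$ with $t_a\in(t_0,\log n]$, we have $\|h_a\|^2\prec\ell_0/n$ and
\[
M_{ab}=p\omega^2\big[R_{\rho_{ab}}(t_a,t_b)-\chi\rho_{ab}\{d(t_a)+d(t_b)\}\big]+O_\prec(\mathrm{err}(t_0)).
\]
\item If $p\le n^{1-\epsilon}$, then $\|\Omega_u-I\|_{\rm op}\prec\sqrt{p/n}$, and $\|h-h^0\|\prec\sqrt{p/n}\,\|h\|$ uniformly over $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Part I. Random inputs.} Rosenthal's inequality gives
\begin{equation}\label{eq:cov}
\sum_iw_i^2e_i^ae_i^b=\omega^2\rho_{ab}+O_\prec(n^{-3/2}),\qquad
\sum_iu_iw_ie_i^ae_i^b=\chi\omega^2\rho_{ab}+O_\prec(n^{-3/2}),
\end{equation}
and $\sum_iu_i^2(e_i^a)^2\prec1/n$. Given the noises, the vectors $(\xi_j^1,\xi_j^2,\zeta_j^1,\zeta_j^2)$, $j\le p$, are independent, identically distributed and centered Gaussian. The two sums in \eqref{eq:cov} are the conditional covariances of $(\xi^a_j,\xi_j^b)$ and of $(\zeta_j^a,\xi_j^b)$. In particular, $\|\xi^a\|_\infty,\|\zeta^a\|_\infty\prec n^{-1/2}$.

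For a fixed unit vector $v$, the form $v^\top\Omega_wv$ is a weighted sum of independent chi-squared variables. Bernstein's inequality and a union bound over supports and $1/4$-nets give, for $L\le n$,
\begin{equation}\label{eq:rip}
\Delta:=\sup\big\{|v^\top(\Omega_w-I)v'|:\ \|v\|=\|v'\|=1,\ \|v\|_0,\|v'\|_0\le4L\big\}\prec\sqrt{L/n}.
\end{equation}
The same bound holds for $\Omega_u$.

\step{Part II. Comparison with soft thresholding.} The rows with positive weight have a joint density, so almost surely the Lasso solution is unique for all $\lambda>0$ \citep[Lemma 4]{tibshirani}. Its optimality conditions read $h=F(h)$, where
\[
F(v)=\soft_\lambda\{\beta+\xi+(I-\Omega_w)v\}-\beta,\qquad F(0)=h^0 .
\]
Thus $\|h-h^0\|\le\|(I-\Omega_w)h\|$, and \eqref{eq:rip} with $L=p$ proves (ii).

For (i) we use a contraction on sparse vectors, in the spirit of \citet{blumensath}. Let
\[
x=\omega/\log n,\qquad\mathcal A=S\cup\{j:|\xi_j|>t_0\omega-x\}.
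\]
By \eqref{eq:cov} and Lemma~\ref{lem:gauss}(i), each $j\notin S$ belongs to $\mathcal A$ with conditional probability $O(d(t_0))$, w.o.p. Hence $|\mathcal A|\prec\ell_0$. For every $\lambda$ in the stated range, $h^0$ is supported on $\mathcal A$, and $\|h^0\|_\infty\le\lambda+\|\xi\|_\infty\prec n^{-1/2}$.

Fix $\delta\in(0,\epsilon/4)$ and put $L=\lceil n^\delta\ell_0\rceil$. Then, w.o.p.\ and simultaneously for all these $\lambda$,
\[
|\mathcal A|\le L,\qquad\|h^0\|^2\le Lx^2,\qquad\Delta\le1/2 .
\]
On this event, consider the closed set $\mathcal C=\{v:\|v\|_0\le2L,\ \|v\|\le2\|h^0\|\}$. Let $v\in\mathcal C$. If $j\notin\mathcal A$ and $F(v)_j\ne0$, then $|\{(I-\Omega_w)v\}_j|>x$. If there were $L$ such indices, \eqref{eq:rip} would give
\[
\sqrt L\,x<\Delta\|v\|\le\|h^0\|,
\]
which is impossible. Hence $\|F(v)\|_0\le2L$.

For $v,v'\in\mathcal C$, the difference $F(v)-F(v')$ therefore has at most $4L$ nonzero entries. Soft thresholding is 1-Lipschitz, so \eqref{eq:rip} gives $\|F(v)-F(v')\|\le\Delta\|v-v'\|$. Taking $v'=0$ shows that $F$ maps $\mathcal C$ into itself. Its fixed point in $\mathcal C$ is $h$, and $\|h-h^0\|\le2\Delta\|h^0\|$. As $\delta$ is arbitrary,
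\begin{equation}\label{eq:approx}
\|h\|_0+\|h^0\|_0\prec\ell_0,\qquad\|h\|^2+\|h^0\|^2\prec\ell_0/n,\qquad\|h-h^0\|\prec\ell_0/n .
\end{equation}

\step{Part III. Evaluation of $M_{ab}$.} By \eqref{eq:rip}, \eqref{eq:approx} and the bound on $\|\zeta^a\|_\infty$, replacing $\Omega_u$ by $I$ and each $h$ by $h^0$ changes $M_{ab}$ by $O_\prec((\ell_0/n)^{3/2})$. Replacing $h^0$ by $\soft_\lambda(\xi)$ alters at most $s$ coordinates, and costs a further $O_\prec(s/n)$. What remains is
\[
\sum_{j=1}^p\big\{\soft_{\lambda_a}(\xi_j^a)\soft_{\lambda_b}(\xi_j^b)-\zeta_j^a\soft_{\lambda_b}(\xi_j^b)-\zeta_j^b\soft_{\lambda_a}(\xi_j^a)\big\}.
\]
Given the noises, the summands are independent, of size $O_\prec(1/n)$, and nonzero with probability $O(d(t_0))$. Truncation and Bernstein's inequality show that the sum is within $O_\prec(\sqrt{\ell_0}/n)$ of its conditional mean. Both are Lipschitz in the penalties with constants polynomial in $n$, so a polynomial-size net makes this bound uniform.

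Let $\hat\omega_a^2$ be the conditional variance of $\xi_j^a$, and let $\hat\rho$ be the conditional correlation of $\xi^a_j$ and $\xi_j^b$. The first term of each summand has conditional mean $\hat\omega_a\hat\omega_bR_{\hat\rho}(\lambda_a/\hat\omega_a,\lambda_b/\hat\omega_b)$. By Stein's identity, $\zeta_j^a\soft_{\lambda_b}(\xi_j^b)$ has conditional mean $d(\lambda_b/\hat\omega_b)\sum_iu_iw_ie_i^ae_i^b$, and the third term is symmetric. By \eqref{eq:cov} and Lemma~\ref{lem:gauss}(i), the conditional mean of the sum equals the asserted main term up to $O_\prec(\ell_0n^{-3/2})$.

The total error is $O_\prec\{(s+\sqrt{\ell_0})/n+(\ell_0/n)^{3/2}\}$. This is $O_\prec(\mathrm{err}(t_0))$, because $s\le n^{1/2-\epsilon}$ and $\ell_0\lesssim n^{1-\epsilon}$.
\end{proof}

The next lemma is a weighted, special-design counterpart of the rates of \citet{clc}.

\begin{lemma}[Cross-validation without overlap]\label{lem:cv}
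Suppose Assumption~\ref{asp:lasso}(i)--(ii) holds and $p\le n^{1-\epsilon}$. Let all outer and inner weights be deterministic and regular. In each inner split, suppose the training and validation weights have disjoint supports, and $\omega$ exceeds its outer value by a fixed factor greater than one. Then the outer fit at the selected penalty has $\|h\|^2\prec s/n$. Moreover, uniformly over the grid,
\begin{align}
M_{aa}&=(1+o(1))\|h^0\|^2+O_\prec(1/n)&&\text{for each inner split},\label{eq:cv1}\\
\|h^0_{S^c}\|^2&=(1+o(1))(p-|S|)\,\hat\omega^2r(\lambda/\hat\omega)+O_\prec(1/n)&&\text{for each fit},\label{eq:cv2}
\end{align}
where $\hat\omega^2=\sum_iw_i^2e_i^2$.
\end{lemma}

\begin{proof}
In an inner split, $\zeta$ is independent of $h$. Hence $\langle\zeta,h\rangle\prec\|h\|/\sqrt n$ uniformly over the $n$ grid points, and Lemma~\ref{lem:lasso}(ii) gives \eqref{eq:cv1}. The left side of \eqref{eq:cv2} is a sum of conditionally independent nonnegative terms of size $O_\prec(1/n)$. By truncation and Bernstein's inequality, it is within $O_\prec(\sqrt{\mu/n}+1/n)$ of its conditional mean $\mu$. This gives \eqref{eq:cv2}.

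At the grid point nearest $n^{-1/2}\log^{3/4}n$, Lemma~\ref{lem:lasso} with $t_0=\sqrt{2\log p}$ gives $\|h^0\|^2\prec s/n$ for all inner fits. By \eqref{eq:cv1}, the same bound holds at the selected penalty.

It remains to pass from an inner fit to the outer fit. Since $\|\xi_S\|\prec\sqrt{s/n}$ for both, their vectors $h^0_S$ differ by $O_\prec(\sqrt{s/n})$. The function $\hat\omega^2r(\lambda/\hat\omega)=\E(\hat\omega|G|-\lambda)_+^2$ increases with $\hat\omega$, which by \eqref{eq:cov} is w.o.p.\ smaller for the outer fit. So \eqref{eq:cv2} gives $\|h^0_{S^c}\|^2\prec s/n$ for the outer fit as well. Lemma~\ref{lem:lasso}(ii) concludes the proof.
\end{proof}

The last lemma extends the consistency theorem of \citet{linhan26} to nuisance estimates that depend on $W$. Its proof uses the decomposition of the weights into level sets that underlies the multiplier inequalities of \citet{pw}.

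\begin{lemma}[Refitting within the realization set]\label{lem:refit}
Suppose Assumptions~\ref{asp:weights} and~\ref{asp:dml} hold. Let $\hat\eta^*_{0,k}$ be a function of $W$, $\{X_i\}_{i\notin I_k}$ and independent randomness, and suppose it belongs to $\cT_n$ with probability tending to one. Then the fold-preserving bootstrap satisfies $\sqrt n(\check\theta_0^*-\check\theta_0)=\mathbb G_n^*\bar\psi_0+o_\P(1)$.
\end{lemma}

\begin{proof}
Fix $k$, put $m=n/K$, and work on the event that $\eta:=\hat\eta_{0,k}^*\in\cT_n$. Define
\[
\bar W=\frac1m\sum_{i\in I_k}W_i,\qquad\mathbb Hf=\frac1{\sqrt m}\sum_{i\in I_k}W_i\{f(X_i)-\P f\},\qquad m_t=\#\{i\in I_k:W_i>t\}.
\]
The $W_i$ have mean one and are nonpositively correlated, and $\E W_1^2\le2\{\int_0^\infty\sqrt{\P(W_1>t)}\,\d t\}^2=O(1)$. Hence $\bar W=1+o_\P(1)$.

\step{Part I. The weighted empirical process.} For a class $\cF$, let $\varphi_\cF(j)$ be the expected supremum over $\cF$ of the absolute empirical process of $j$ observations. Given $(W,\eta)$, the observations in $I_k$ are still independent with law $\P$. Since $W_i=\int_0^\infty\ind(W_i>t)\,\d t$,
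\[
\E\Big[\sup_{f\in\cF}|\mathbb Hf|\ \Big|\ W,\eta\Big]\le\int_0^\infty\sqrt{m_t/m}\;\varphi_\cF(m_t)\,\d t .
\]
By Jensen's inequality and Assumption~\ref{asp:weights}, $\E\int_0^\infty\sqrt{m_t/m}\,\d t=O(1)$.

Consider a class with an envelope and covering numbers as in Assumption~\ref{asp:dml}(ii), and with $\sup_f\|f\|_{\P,2}\le\sigma\le c_1$. Corollary 5.1 of \citet{cck}, applied after adding a constant to the envelope, gives
\[
\varphi_\cF(j)\lesssim\sigma\sqrt{\log(C/\sigma)}+j^{1/q-1/2}\log(C/\sigma).
\]
In particular $\varphi_{\cF_\eta}\lesssim1$, so $\sup_{\cF_\eta}|\mathbb Hf|=O_\P(1)$.

Let $\cF'$ consist of the coordinates of $\psi(\cdot;\theta,\eta)-\psi(\cdot;\theta_0,\eta_0)$ for $\|\theta-\theta_0\|\le\tau_n$. It satisfies the same conditions with larger constants, so $\varphi_{\cF'}\lesssim1$. By Assumption~\ref{asp:dml}(iii), for every $\delta>0$ there is a $j_0$ such that $\varphi_{\cF'}(j)\le\delta$ for all $j\ge j_0$ and all large $n$, uniformly in $\eta$. The levels with $m_t<j_0$ contribute at most a constant times $\sqrt{j_0/m}\max_iW_i$ to the integral, and this has expectation $O(\sqrt{j_0}\,a_n)=o(1)$. Hence $\sup_{\cF'}|\mathbb Hf|=o_\P(1)$.

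\step{Part II. Linearization.} The bootstrap estimating function is
\[
\Psi(\theta)=\bar W\,\P\psi(\cdot;\theta,\eta)+m^{-1/2}\mathbb H\psi(\cdot;\theta,\eta).
\]
By Part I and Assumption~\ref{asp:dml}(iii), it equals $\bar W\,\P\psi(\cdot;\theta,\eta_0)+o_\P(\tau_n)$ uniformly over $\Theta$. The identification condition then gives $\|\check\theta^*_{0,k}-\theta_0\|\le\tau_n$ with probability tending to one.

Uniformly on this ball, Taylor's theorem and Part I give
\[
\Psi(\theta)=\bar WJ_0(\theta-\theta_0)+m^{-1/2}\mathbb H\psi(\cdot;\theta_0,\eta_0)+o_\P(n^{-1/2}).
\]
The affine part vanishes at a point within $O_\P(n^{-1/2})$ of $\theta_0$. That point lies in $\Theta$ and in the ball with probability tending to one, so $\Psi(\check\theta^*_{0,k})=o_\P(n^{-1/2})$. It follows that $\sqrt m(\check\theta_{0,k}^*-\theta_0)=\mathbb H\bar\psi_0+o_\P(1)$. Averaging over $k$ and subtracting \eqref{eq:linear} proves the lemma.
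\end{proof}

\end{document}
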